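# Bounding the volumetric modulus of a proper cone by means of its inner and outer circular approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourion and Seeger enclosed the volumetric modulus of a convex cone $K\subset\mathbb R^n$ between those of the largest circular cone inside $K$ and the smallest circular cone around $K$. For proper cones and every $n\ge3$, we find the exact range of the volumetric modulus when the two half-aperture angles $r$ and $R$ are given, and we identify the extremal cones. The same cones are extremal for every Grassmann angle. We also prescribe the two circular cones themselves, their axes forming an angle $e$. In this setting we determine the largest volumetric modulus if $n\ge4$ or $e\le\pi/2-R$, and the smallest one if $e\le r$. Each is an extremum over an explicit one-parameter family of cones.

## 1 Introduction

The size of a convex cone is often estimated by comparison with circular cones. In what follows $n\ge3$, and a closed convex cone $K\subset\mathbb R^n$ is called *proper* if it has interior points and contains no line. Its dual cone is $K^+$. The uniform probability on the unit sphere of the space at hand is denoted by $\sigma$, and $\sigma(K)$ is the measure of the trace of $K$ on that sphere. The *volumetric modulus* of $K$ is $\varrho(K)=2\sigma(K)$. For a unit vector $a$, the circular cone
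$$\mathrm{Rev}(a,\vartheta)=\{x:\ \langle a,x\rangle\ge\|x\|\cos\vartheta\}$$
has volumetric modulus
$$F_n(\vartheta)=\frac1{\kappa_n}\int_0^\vartheta(\sin t)^{n-2}dt,\qquad \kappa_n=\int_0^{\pi/2}(\sin t)^{n-2}dt .$$

How much do the best circular approximations of a cone reveal about its volume? The data involved in this question are the following.

**Definition 1.1.** Let $K$ be a proper cone. Its *inner approximation* $K_{\rm inn}=\mathrm{Rev}(p,r)$ is the largest circular cone contained in $K$. Its *outer approximation* $K_{\rm out}=\mathrm{Rev}(q,R)$ is the smallest circular cone containing $K$. The angle between $p$ and $q$ is denoted by $e$.

One has $0<r\le R<\pi/2$. The angle $e$ measures eccentricity, a feature of cones studied by Henrion and Seeger [6]. The numbers $\sin r$ and $\cos R$ are the Frobenius solidity indices $\varrho_{\rm frob}(K)$ and $\varrho_{\rm frob}(K^+)$, and the theorem of Gourion and Seeger [5, Theorem 7.6] reads
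$$F_n(r)\le\varrho(K)\le F_n(R).\tag{1}$$
Bezdek and Schneider [2, Theorem 2], adapting an argument of Linhart, proved the further estimate
$$\varrho(K)\le 2r/\pi .\tag{2}$$
Each of these three bounds uses a single angle, and none is attained by a proper cone with $r<R$.

We improve on them at two levels. Theorem 5.1 uses the cones $K_{\rm inn}$ and $K_{\rm out}$, including their relative position. Its upper bound for $\varrho$ holds for all proper cones, and is optimal if $n\ge4$ or $e\le\pi/2-R$. Its lower bound is proved, and is optimal, for $e\le r$. Theorem 5.2 uses only $r$ and $R$. It gives the optimal bounds for all proper cones and all Grassmann angles, together with the cases of equality.

The extremal shapes have Euclidean antecedents. Böröczky, Hernández Cifre and Salinas [3] optimized the area and the perimeter of planar convex sets with given inradius and circumradius. The case $n=3$ of Theorem 5.2 is the spherical counterpart of their result, and we claim no novelty for that case. Symmetric slices of a ball maximize volume for given width and circumradius [7], and two-cap bodies minimize it for given inradius and diameter [4]. For cones, Kabluchko [9] recently maximized $\varrho$ under a different constraint, namely a given statistical dimension.

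## 2 Preliminaries

A compact set $X$ of unit vectors is *balanced* if $0\in\operatorname{conv}X$. Equivalently, for every vector $y$ there is $u\in X$ with $\langle y,u\rangle\ge0$. The following optimality test is standard.

**Lemma 2.1.** *Let $K$ be a proper cone contained in $\mathrm{Rev}(q,R)$, where $R<\pi/2$. This circular cone is a smallest one containing $K$ if and only if the set of unit vectors $w\perp q$ with $(\cos R)q+(\sin R)w\in K$ is balanced. In that case it is the only smallest one, and $q\in K$.*

**Proof.** If the set is not balanced, some $y\perp q$ has a positive inner product with all its elements. By compactness, there is $\delta>0$ such that $\langle q+ty,x\rangle\ge\cos R+\delta t$ for all unit $x\in K$ and all small $t>0$. Since $\|q+ty\|=1+O(t^2)$, the angle $R$ is not minimal.

Suppose that the set is balanced, and let $a\ne q$ be a unit vector. Take $w$ in the set with $\langle a,w\rangle\le0$. The inner product of $a$ with $(\cos R)q+(\sin R)w$ is less than $\cos R$, so $K\not\subset\mathrm{Rev}(a,R)$. Finally, $(\cos R)q$ is a convex combination of points of $K$. ∎

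Since $\mathrm{Rev}(a,\vartheta)^+=\mathrm{Rev}(a,\pi/2-\vartheta)$, we have
$$(K^+)_{\rm inn}=\mathrm{Rev}(q,\pi/2-R),\qquad (K^+)_{\rm out}=\mathrm{Rev}(p,\pi/2-r).\tag{3}$$
By Lemma 2.1 applied to $K^+$, a cone $\mathrm{Rev}(p,r)\subset K$ with $r>0$ equals $K_{\rm inn}$ exactly when the set
$$X(K)=\{u\perp p:\ \|u\|=1,\ \langle x,u\rangle\le(\tan r)\langle x,p\rangle\ \text{ for all }x\in K\}$$
is balanced.

For unit vectors $u\perp p$ and $w\perp q$, consider the *wedge* and the *plane sector*
$$W(p,r,u)=\{x:|\langle x,u\rangle|\le(\tan r)\langle x,p\rangle\},\qquad V(q,R,w)=\operatorname{cone}\{(\cos R)q\pm(\sin R)w\}.$$

**Definition 2.2.** For a proper cone $K$, let $U(K)$ be the set of unit vectors $u\perp p$ such that $q\in W(p,r,u)$. The *slices* and the *double-cap cones* associated with $K$ are
$$S_u(K)=K_{\rm out}\cap W(p,r,u),\quad u\in U(K),$$
$$D_w(K)=K_{\rm inn}+V(q,R,w),\quad w\in U(K^+).$$

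These families depend only on $K_{\rm inn}$ and $K_{\rm out}$. Up to orthogonal transformations each has a single parameter, respectively $|\langle u,q\rangle|$ and $|\langle w,p\rangle|$. When $p=q$, each reduces to a single cone, written $S(r,R)$ and $D(r,R)$. Since $V(q,R,w)^+=W(q,\pi/2-R,w)$, we have
$$D_w(K)^+=S_w(K^+).\tag{4}$$

For $1\le k\le n-1$, let $L_k$ be a uniformly distributed $k$-dimensional subspace. The *Grassmann angles* of $K$ are normalized here as
$$\gamma_k(K)=\mathbb P\big[K\cap L_k\ne\{0\}\big].$$
For a proper cone one has $\gamma_1(K)=\varrho(K)$, as well as the duality formula (cf. [8, Section 2])
$$\gamma_k(K)+\gamma_{n-k}(K^+)=1.\tag{5}$$

## 3 Wedge comparison method

The aim of this section is to compare $K$ with a wedge inside circular cones whose axis need not be $p$. We begin on the unit sphere of a Euclidean space of dimension at least two. Fix $\theta\in\,]0,\pi/2[$, and let $B_u$ be the cap formed by the unit vectors $\xi$ with $\langle\xi,u\rangle>\cos\theta$.

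For $0<\beta<\pi/2$, take a cap of angular radius $\beta$ whose center forms an angle $\varphi$ with $u$. Let $g(\beta,\varphi)$ be the measure of its intersection with $B_u\cup B_{-u}$. Clearly $g(\beta,\pi-\varphi)=g(\beta,\varphi)$.

**Lemma 3.1.** *The function $g$ has the following properties.*

(a) *$g(\beta,\cdot)$ is nonincreasing on $[0,\pi/2]$.*

(b) *If $\pi/2-\theta<\beta_0<\pi/2$, then $g(\beta,\varphi)-g(\beta,\pi/2)=o(|\varphi-\pi/2|)$ as $(\beta,\varphi)\to(\beta_0,\pi/2)$.*

**Proof.** Project a uniform unit vector onto a plane containing the centers. The direction of the projection is uniform and independent of its length $\ell$. Given $\ell$, the caps become arcs of half-lengths
$$\theta'=\arccos\min\{1,\ell^{-1}\cos\theta\},\qquad \beta'=\arccos\min\{1,\ell^{-1}\cos\beta\},$$
both less than $\pi/2$. If the midpoints of two such arcs are at distance $s\in[0,\pi]$, their overlap has length
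$$m(s)=\min\{2\theta',\,2\beta',\,(\theta'+\beta'-s)_+\}.$$

Let $s<\pi/2$. Then $|\theta'-\beta'|<\pi-s$, and the inequality $\pi-s<\theta'+\beta'$ implies $|\theta'-\beta'|<s<\theta'+\beta'$. Differentiating $m(s)+m(\pi-s)$ therefore gives, for $\varphi\le\pi/2$,
$$g(\beta,\varphi)-g(\beta,\pi/2)=\frac1{2\pi}\int_\varphi^{\pi/2}\mathbb P\big[\,|\theta'-\beta'|<s<\theta'+\beta'\le\pi-s\,\big]\,ds .$$
This proves (a).

The integrand is at most $\mathbb P[\,|\theta'+\beta'-\pi/2|\le\pi/2-\varphi\,]$. For $\beta=\beta_0$, the equation $\theta'+\beta'=\pi/2$ holds for a single value of $\ell$, and this value is less than $1$. The law of $\ell$ has no atom in $[0,1[$, so (b) follows by bounded convergence. ∎

For constant $f$, the next lemma is due to Akopyan and Karasev [1, Lemma 6.5], who followed [2] and used Voronoi cells. We need it for nonconstant $f$, and the proof is different.

**Lemma 3.2.** *Let $X$ be balanced, $A=\bigcup_{v\in X}B_v$, and $u\in X$. If $f$ is an affine function with $\langle\nabla f,u\rangle\ge0$, then*
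$$\Delta_u(f):=\sigma(A\cap\{f\ge0\})-\sigma\big((B_u\cup B_{-u})\cap\{f\ge0\}\big)\ \ge\ 0 .$$

**Proof.** The function $\mathbf 1_A-\mathbf 1_{B_u\cup B_{-u}}$ is nonpositive on $B_{-u}$ and nonnegative elsewhere on the sphere. The same is true of $\cos\theta+\langle\cdot,u\rangle$. Hence, for every affine $f$, every $u\in X$ and every $t\ge0$,
$$\Delta_u\big(f+t(\cos\theta+\langle\cdot,u\rangle)\big)\ge\Delta_u(f).\tag{6}$$
We distinguish three cases.

*Case 1: $f(0)<0$.* After scaling, $f=\langle\cdot,y\rangle-1$, and we write $\Delta_u[y]$ for $\Delta_u(f)$. For $\|y\|>1$, set $\beta(y)=\arccos(1/\|y\|)$, and let $\varphi(y)$ be the smallest angle between $y$ and an element of $X$. Since $X$ is balanced, $\varphi(y)\le\pi/2$. Define
$$\Delta[y]=\sigma\big(A\cap\{\langle\cdot,y\rangle\ge1\}\big)-g(\beta(y),\varphi(y)),$$
and put $\Delta[y]=0$ for $\|y\|\le1$. This function is bounded and continuous. By Lemma 3.1(a),
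$$\Delta[y]\le\Delta_v[y]\quad\text{whenever } v\in X\text{ and }\langle y,v\rangle\ge0 .\tag{7}$$
So it suffices to show that $\Delta\ge0$.

Suppose otherwise. For small $\varepsilon>0$, the function $\Delta[\cdot]+\varepsilon\|\cdot\|^2$ attains a negative minimum at some $y$. Necessarily $\|y\|>1$ and $g(\beta(y),\varphi(y))>0$. Let $v\in X$ form the angle $\varphi(y)$ with $y$, and put
$$y_t=\frac{y-tv}{1+t\cos\theta},\qquad t>0 .$$
By (6), $\Delta_v[y_t]\le\Delta_v[y]=\Delta[y]$. Since $\langle y,v\rangle\ge0$, we also have
$$\|y_t\|^2\le\|y\|^2-2t\|y\|^2\cos\theta+O(t^2).$$
These two facts contradict minimality once we know that
$$\Delta[y_t]\le\Delta_v[y_t]+o(t).\tag{8}$$

If $\varphi(y)<\pi/2$, then (8) follows from (7). If $\varphi(y)=\pi/2$, the positivity of $g(\beta(y),\pi/2)$ forces $\theta+\beta(y)>\pi/2$. The angle $\varphi_t$ between $y_t$ and $v$ is then $\pi/2+O(t)$. Using both parts of Lemma 3.1, we get
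$$\Delta[y_t]-\Delta_v[y_t]\le g(\beta(y_t),\varphi_t)-g(\beta(y_t),\pi/2)=o(t).$$
This proves (8).

*Case 2: $f=\langle\cdot,y\rangle$ with $y\ne0$.* Choose $v\in X$ with $\langle y,v\rangle\ge0$. Applying Case 1 to $f-\delta$ and letting $\delta\downarrow0$ gives $\Delta_v(f)\ge0$. A hemisphere carries half the measure of any centrally symmetric set. Thus $\Delta_u(f)=\Delta_v(f)\ge0$ for all $u\in X$, whatever the sign of $\langle y,u\rangle$.

*Case 3: $f(0)>0$.* Write $f=\langle\cdot,y\rangle+t(\cos\theta+\langle\cdot,u\rangle)$ with $t=f(0)/\cos\theta$. If $y\neq0$, combine Case 2 with (6). If $y=0$, then $\{f\ge0\}$ meets the sphere in the complement of $B_{-u}$, and the claim follows from $B_u\subset A$.

The remaining function $f\equiv0$ defines the same set as $f\equiv1$. ∎

We return to cones. The special case $a=p$ of the next proposition follows from [1, Lemma 6.6].

**Proposition 3.3.** *Let $K$ be a proper cone and $u\in X(K)$. If $a$ is a unit vector with $\langle a,u\rangle\ge0$, then for every $s\in[0,\pi/2]$*
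$$\sigma\big(K\cap\mathrm{Rev}(a,s)\big)\le\sigma\big(W(p,r,u)\cap\mathrm{Rev}(a,s)\big).$$
*If equality holds with $a=p$ and some $s>r$, then $K\subset W(p,r,u)$.*

**Proof.** Write unit vectors as $x=(\cos\tau)p+(\sin\tau)\xi$, with $\xi$ on the unit sphere of $p^\perp$. Both $K$ and the wedge contain $x$ when $\tau\le r$. Since $X(K)$ is balanced, neither contains $x$ when $\tau>\pi/2$.

Fix $\tau\in\,]r,\pi/2[$, and define $\theta$ by $\cos\theta=\tan r/\tan\tau$. If $x\in K$, then $\xi$ lies outside $A=\bigcup_{v\in X(K)}B_v$. The point $x$ lies in the wedge exactly when $\xi\notin B_u\cup B_{-u}$. It lies in $\mathrm{Rev}(a,s)$ exactly when
$$f(\xi)=(\sin\tau)\langle a,\xi\rangle+(\cos\tau)\langle a,p\rangle-\cos s\ge0 .$$
The inequality follows by applying Lemma 3.2 in $p^\perp$ and integrating over $\tau$.

Now let $a=p$ and $s>r$. If $X(K)$ has three distinct elements, then $A$ contains three disjoint caps of radius $\theta$ for all $\tau$ close to $r$, and the inequality is strict. Thus equality forces the balanced set $X(K)$ to be $\{u,-u\}$. ∎

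**Lemma 3.4.** *Let $W=W(p,r,u)$, let $a$ be a unit vector with $\langle a,p\rangle>0$, and let $0<s<\pi/2$. Then*
$$\sigma(W\cap\mathrm{Rev}(a,s))\le\sigma(W\cap\mathrm{Rev}(p,s)).$$
*The inequality is strict if $s>r$ and $a\ne p$.*

**Proof.** Let $\Pi$ be a plane that contains $p$ and either contains $u$ or is orthogonal to $u$. The rotations of $\Pi$, extended by the identity on $\Pi^\perp$, split almost all of the sphere into circular orbits. On each orbit, $W$ cuts out an arc centered in the direction of $p$. The cone $\mathrm{Rev}(a,s)$ cuts out an arc centered in the direction of the projection of $a$ on $\Pi$. Arcs are allowed to be empty or full. Rotating $a$ until its projection points along $p$ preserves the lengths and aligns the midpoints, so it does not decrease the overlap.

Do this first with $\Pi=\operatorname{span}\{p,u\}$, which turns $a$ into some $a'\perp u$. If $a'\neq p$, repeat with $\Pi=\operatorname{span}\{p,a'\}$. The axis is now $p$, and the inequality is proved.

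Suppose that $s>r$ and $a\ne p$. Consider the last rotation, which is nontrivial. Take a unit vector $z\perp p,u$, chosen in $\Pi$ if two rotations were needed. There is $c>0$ such that
$$x=(\cos s)p+(\tan r\cos s)u+cz$$
is a unit vector. It lies on the boundaries of both $W$ and $\mathrm{Rev}(p,s)$, and its projection on $\Pi$ is not parallel to $p$. So on its orbit the two aligned arcs coincide and have half-length in $]0,\pi/2[$. Undoing the rotation strictly decreases the overlap on this orbit and on all nearby ones. ∎

## 4 Random section technique

Section 3 only yields upper bounds for volumes. By (5), a lower bound for $\varrho(K)$ amounts to an upper bound for $\gamma_{n-1}(K^+)$. We now majorize each Grassmann angle by a weighted volume. The starting point is a count of tangent lines in the manner of Crofton. Let $\nu(\theta)=(\cos\theta,\sin\theta)$.

**Lemma 4.1.** *Let $Q\subset\mathbb R^2$ be compact and convex with $0\in Q$, and let $h(\theta)=\max_{x\in Q}\langle x,\nu(\theta)\rangle$. For almost every $t>0$,*
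$$\operatorname{meas}\{\varphi:\ t\nu(\varphi)\notin Q\}=\int_{\{h<t\}}\max\Big\{1,\frac{|h'(\theta)|}{\sqrt{t^2-h(\theta)^2}}\Big\}\,d\theta ,$$
*where angles run over $\mathbb R/2\pi\mathbb Z$.*

**Proof.** The maps $\varphi_\pm(\theta)=\theta\pm\arccos(h(\theta)/t)$ are locally Lipschitz on the open set $\{h<t\}$. For almost every $t$, almost every $\varphi$ satisfies $h(\varphi)\ne t$ and $t\nu(\varphi)\notin\partial Q$.

The preimages of such a $\varphi$ under the two maps are the solutions of $\langle t\nu(\varphi),\nu(\theta)\rangle=h(\theta)$, each counted once. They correspond to the oriented support lines through $t\nu(\varphi)$. There are two of them if $t\nu(\varphi)\notin Q$, and none otherwise. By the area formula, twice the left-hand side equals $\int_{\{h<t\}}(|\varphi_+'|+|\varphi_-'|)\,d\theta$. It remains to use $|1+x|+|1-x|=2\max\{1,|x|\}$. ∎

The next result compares the distributions of the support function and the radial function. It was suggested by the classical fact that cap bodies of a ball give equality in the monotonicity of certain mixed volumes (cf. [10, Section 7.6]).

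**Proposition 4.2.** *Let $k\ge2$. Let $C\subset\mathbb R^k$ be a compact convex set that contains $0$ and lies in the ball of radius $b$ about $0$. Denote by $h$ its support function and by $\lambda(u)=\max\{t:tu\in C\}$ its radial function. If $u$ and $\eta$ are independent uniform unit vectors of $\mathbb R^k$, then for all $c>0$*
$$\mathbb P\big[\eta_1^2\,(b^2-\lambda(u)^2)>c\big]\le\mathbb P\big[b^2-h(u)^2>c\big].\tag{9}$$
*Equality holds if, for every linear subspace $M$ of dimension at least two, all extreme points of $C\cap M$ have norm $b$.*

**Proof.** Complete $u$ to a uniform orthonormal pair $(u,v)$, independent of $\eta$. Let $H=h(u)$, and let $H_*$ be the value at $u$ of the support function of $C\cap v^\perp$. Put $Y=b^2-H^2$ and $Y_*=b^2-H_*^2$. We first prove that
$$\mathbb P\big[(1-\eta_1^2)Y_*>c\big]\le\mathbb P[Y>c].\tag{10}$$
Let $\zeta$ be a coordinate of a uniform unit vector of $\mathbb R^{k-1}$, independent of everything else. Then $(\eta_1,\zeta\sqrt{1-\eta_1^2})$ has the law of $(\eta_1,\eta_2)$.

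Let $Q$ be the projection of $C$ on the plane spanned by $u$ and $v$. For $t>0$, one has $H_*<t$ exactly when $tu\notin Q$. The support function of $Q$ is the restriction of $h$ to that plane. Almost surely $\langle\cdot,u\rangle$ has a unique maximizer $x(u)$ on $C$. This point is extreme, and the derivative of $h$ at $u$ in the direction $v$ is $\langle x(u),v\rangle$. Given $u$, this derivative has the law of $\zeta\sqrt{\|x(u)\|^2-H^2}$.

Apply Lemma 4.1 conditionally on the plane, average, and use $\|x(u)\|\le b$. With $y=b^2-t^2$, Fubini's theorem gives, for almost every $y>0$,
$$\mathbb P[Y_*>y]\le\mathbb E\Big[\max\Big\{1,|\zeta|\sqrt{\tfrac{Y}{Y-y}}\Big\}\,;\ Y>y\Big].\tag{11}$$
For $y\ge b^2$ both sides vanish.

The variable $c/(1-\eta_1^2)$ has a density, so we may substitute it for $y$ and take expectations. On the event $Y>c$, put $\mu=\sqrt{1-c/Y}\in\,]0,1[$. The left-hand side of (10) is then at most
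$$\mathbb E\Big[\max\Big\{1,\frac{|\eta_2|}{\sqrt{\mu^2-\eta_1^2}}\Big\}\,;\ Y>c,\ |\eta_1|<\mu\Big].$$
Condition on a value $Y>c$ and on $\ell=\sqrt{\eta_1^2+\eta_2^2}$, noting that $\ell\neq\mu$ almost surely. If $\ell<\mu$, the integrand is identically $1$. If $\ell>\mu$, the maximum is its second term, and $\eta_1$ has density $1/(\pi|\eta_2|)$ on $]-\ell,\ell[$. The conditional expectation is then
$$\frac1\pi\int_{-\mu}^{\mu}\frac{d\eta_1}{\sqrt{\mu^2-\eta_1^2}}=1 .$$
This proves (10).

We conclude by induction on $k$. For $k=2$ one has $H_*=\lambda(u)$ and $1-\eta_1^2=\eta_2^2$, so (10) is (9). For $k>2$, condition on $v$ and $\eta$, and apply the induction hypothesis to $C\cap v^\perp$. This gives
$$\mathbb P\big[(1-\eta_1^2)\zeta^2(b^2-\lambda(u)^2)>c\big]\le\mathbb P\big[(1-\eta_1^2)Y_*>c\big].$$
Since $(1-\eta_1^2)\zeta^2$ has the law of $\eta_1^2$, inequality (9) follows from (10).

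The condition on extreme points makes (11) an equality and is inherited by $C\cap v^\perp$. This yields the last assertion. ∎

**Proposition 4.3.** *Let $0<R<\pi/2$ and $1\le k\le n-1$. There are a constant $c_k$ and a positive, continuous, nonincreasing function $\omega_k$ on $]0,R]$, depending only on $n,k,R$, with the following property. If $q$ is a unit vector and $K$ is a closed convex cone with $q\in K\subset\mathrm{Rev}(q,R)$, then*
$$\gamma_k(K)\le J_k(K):=c_k+\int_K\omega_k(\arccos\langle x,q\rangle)\,d\sigma(x)<\infty.\tag{12}$$
*One has $\gamma_k(K)=J_k(K)$ if $k=1$. The same holds for all $k$ if, in addition, $K=\mathrm{Rev}(q,R)\cap W(p,r,u)$ and the angle between $p$ and $q$ is at most $\pi/2-R$.*

**Proof.** For $k=1$ take $c_1=0$ and $\omega_1=2$. Let $k\ge2$, and put
$$b=\tan R,\qquad C=\{y\in q^\perp:\ q+y\in K\}.$$
Almost surely $\{y\in q^\perp:q+y\in L_k\}$ is an affine subspace of dimension $k-1$ that misses the origin. Write it as $\{y\in M:\langle y,\xi\rangle=T\}$, where $M$ is its linear span, $\xi\in M$ is a unit vector, and $T>0$. By orthogonal invariance, $M$ is uniform, $\xi$ is uniform in $M$, and $T$ is independent of $(M,\xi)$. Since $0\in C$,
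$$\gamma_k(K)=\mathbb P\big[T\le h_{C\cap M}(\xi)\big],$$
where $h_{C\cap M}$ is the support function of $C\cap M$.

Given $M$ and a value $T<b$, apply (9) to $C\cap M$ with $c=b^2-T^2$, and pass to complementary events. Values $T>b$ contribute to neither side. With $\lambda$ the radial function of $C$, we get
$$\gamma_k(K)\le\mathbb E\,\Omega(\lambda(\xi)),\qquad \Omega(t)=\mathbb P\big[T^2\le t^2\eta_1^2+b^2(1-\eta_1^2)\big].\tag{13}$$
Here $\eta$ is a uniform unit vector of $\mathbb R^k$, independent of $T$.

The number $T$ is the tangent of the angle between $q$ and $L_k$. Hence $T^{-2}$ has the law of a quotient of independent chi-square variables with $k$ and $n-k$ degrees of freedom. It follows that $\eta/T$ has a Student density on $\mathbb R^k$, proportional to $(1+\|y\|^2)^{-n/2}$. Write $y=(y_1,z)$ and $m(z)=1-b^2\|z\|^2$. For some constant $N>0$,
$$1-\Omega(\tan\tau)=N\int_{\|z\|<1/b}\ \int_0^{\sqrt{m(z)}\cot\tau}(1+\|z\|^2+y_1^2)^{-n/2}\,dy_1\,dz .$$
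Differentiation gives
$$\frac{d}{d\tau}\Omega(\tan\tau)=N(\sin\tau)^{n-2}\int_{\|z\|<1/b}\frac{\sqrt{m(z)}\ dz}{\big[m(z)+(1+b^2)\|z\|^2\sin^2\tau\big]^{n/2}} .$$

The last integral is positive, continuous and decreasing in $\tau\in\,]0,R]$. Let $\omega_k(\tau)$ be this integral multiplied by $2\kappa_nN$, and let $c_k=\Omega(0)$. The function $\Omega$ is continuous at $0$, and $\xi$ is uniform on the unit sphere of $q^\perp$. Polar coordinates about $q$ therefore show that $\mathbb E\,\Omega(\lambda(\xi))=J_k(K)$. This proves (12).

Suppose finally that $K$ has the stated special form. Let $y$ be an extreme point of a linear section of $C$ of dimension at least two, and assume that $\|y\|<b$. Both linear inequalities defining the wedge must then be active at $q+y$, whence $\langle q+y,p\rangle=0$. But $q+y$ forms an angle less than $R$ with $q$, and therefore less than $\pi/2$ with $p$. This contradiction shows that the equality condition of Proposition 4.2 is met, so (13) is an equality. ∎

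Since $\omega_k$ is nonincreasing, $-d\omega_k$ is a nonnegative measure. Tonelli's theorem gives
$$J_k(K)=c_k+\omega_k(R)\,\sigma(K)+\int_0^R\sigma\big(K\cap\mathrm{Rev}(q,s)\big)\,(-d\omega_k(s)).\tag{14}$$

## 5 Comparing a cone with its slices and double-cap cones

The two methods can now be combined. We first take $K_{\rm inn}$ and $K_{\rm out}$ as data.

**Theorem 5.1.** *Let $K\subset\mathbb R^n$ be a proper cone, $n\ge3$.*

(a) *One has*
$$\varrho(K)\le\max_{u\in U(K)}\varrho(S_u(K)).$$
*If $e\le\pi/2-R$, the same holds with any $\gamma_k$ in place of $\varrho$.*

(b) *If $e\le r$, then*
$$\varrho(K)\ge\min_{w\in U(K^+)}\varrho(D_w(K)),$$
*and the same holds with any $\gamma_k$ in place of $\varrho$.*

(c) *If $n\ge4$ or $e\le\pi/2-R$, every $S_u(K)$ has the same inner and outer approximations as $K$. If $e\le r$, so does every $D_w(K)$. Under these respective conditions, the bounds in (a) and (b) are attained among the cones with the given $K_{\rm inn}$ and $K_{\rm out}$.*

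**Proof.** (a) Since $X(K)$ is balanced, it contains some $u$ with $\langle q,u\rangle\ge0$. As $q\in K$, we have $0\le\langle q,u\rangle\le(\tan r)\langle q,p\rangle$, so $u\in U(K)$. Proposition 3.3 with $a=q$, together with (12) and (14), yields
$$\gamma_k(K)\le J_k(K)\le J_k(S_u(K)).\tag{15}$$
If $k=1$ or $e\le\pi/2-R$, then $J_k=\gamma_k$ on all the slices, by Proposition 4.3. The maximum exists because $U(K)$ is compact and $u\mapsto J_k(S_u(K))$ is continuous by dominated convergence.

(b) By (3), the condition $e\le r$ is the condition in (a) for the cone $K^+$. Apply (a) to $\gamma_{n-k}(K^+)$, and use (4) and (5).

(c) Let $u\in U(K)$ and $S=S_u(K)$. We have $K_{\rm inn}\subset S\subset K_{\rm out}$. The set $\{u,-u\}$ is balanced, so $S_{\rm inn}=K_{\rm inn}$. For unit $w\perp q$, write $x(w)=(\cos R)q+(\sin R)w$. By Lemma 2.1, it remains to show that $\{w:x(w)\in S\}$ is balanced.

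If $n\ge4$, take $w$ orthogonal to $p$, $q$ and $u$. Since $q$ lies in the wedge, so do $x(w)$ and $x(-w)$.

If $e\le\pi/2-R$, then $\langle x(w),p\rangle\ge0$ for all $w$. Hence the two open sets
$$\{w:\ \pm\langle x(w),u\rangle>(\tan r)\langle x(w),p\rangle\}$$
are disjoint. If $\{w:x(w)\in S\}$ were not balanced, they would cover a closed hemisphere of the unit sphere of $q^\perp$. Being connected, the hemisphere would lie in one of them. That set would then contain a pair $\pm w$, and adding the two corresponding inequalities would give $q\notin W(p,r,u)$. This contradicts $u\in U(K)$.

The assertion about $D_w(K)$ follows by (3) and (4). ∎

When only the two half-aperture angles are given, no condition on $e$ is needed.

**Theorem 5.2.** *Let $K\subset\mathbb R^n$ be a proper cone, $n\ge3$. For every $k\in\{1,\dots,n-1\}$,*
$$\gamma_k(D(r,R))\le\gamma_k(K)\le\gamma_k(S(r,R)).$$
*For each $k$, equality holds on the left if and only if $K$ is an orthogonal image of $D(r,R)$. It holds on the right if and only if $K$ is an orthogonal image of $S(r,R)$.*

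**Proof.** If $r=R$, all three cones are circular, so assume that $r<R$. Let $S$ be a copy of $S(r,R)$ with axis $q$. Choose $u\in X(K)$ with $\langle q,u\rangle\ge0$, and put $W=W(p,r,u)$. Note that $\langle p,q\rangle>0$ because $p\in K_{\rm out}$. Proposition 3.3 and Lemma 3.4 give, for $0<s\le R$,
$$\sigma(K\cap\mathrm{Rev}(q,s))\le\sigma(W\cap\mathrm{Rev}(q,s))\le\sigma(S\cap\mathrm{Rev}(q,s)).\tag{16}$$
By Proposition 4.3 and (14),
$$\gamma_k(S)-\gamma_k(K)\ge J_k(S)-J_k(K)\ge\omega_k(R)\,[\sigma(S)-\sigma(K)]\ge0 .$$

Suppose that $\gamma_k(K)=\gamma_k(S)$. Since $\omega_k(R)>0$, both inequalities in (16) are equalities for $s=R$. Lemma 3.4 gives $p=q$, and then Proposition 3.3 gives $K\subset W$. Thus $K$ is contained in the copy $W\cap\mathrm{Rev}(p,R)$ of $S(r,R)$ and has the same measure. Two nested proper cones of equal measure coincide. The converse is clear by orthogonal invariance.

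The lower bound and its case of equality follow by applying this to $\gamma_{n-k}(K^+)$ and using (3)–(5). ∎

For $k=1$ one obtains explicit corrections to both sides of (1). Below, $F_2(\vartheta)=2\vartheta/\pi$.

**Corollary 5.3.** *Let $n\ge3$, $0<r\le R<\pi/2$, and $\alpha(t)=\arccos(\tan r/\tan t)$. Let $K$ range over the proper cones of $\mathbb R^n$ with $\varrho_{\rm frob}(K)=\sin r$ and $\varrho_{\rm frob}(K^+)=\cos R$. Then $\varrho(K)$ fills exactly the closed interval with endpoints*
$$\varrho(D(r,R))=F_n(r)+\frac1{\kappa_n}\int_r^RF_{n-1}\big(\alpha(R)-\alpha(t)\big)(\sin t)^{n-2}dt,$$
$$\varrho(S(r,R))=F_n(R)-\frac1{\kappa_n}\int_r^RF_{n-1}\big(\alpha(t)\big)(\sin t)^{n-2}dt .$$

**Proof.** Give both cones the axis $q$, and consider the points $q+(\tan t)\xi$, where $r<t<R$ and $\xi\perp q$ is a unit vector. The slice omits two opposite caps of directions $\xi$, each of radius $\alpha(t)$.

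The cross-section of the double-cap cone is the convex hull of a ball of radius $\tan r$ and the two points $\pm(\tan R)w$. Drawing the tangents from these points shows that it retains two opposite caps of directions, each of radius $\alpha(R)-\alpha(t)$. Two opposite caps of radius $\vartheta$ have total measure $F_{n-1}(\vartheta)$, which yields both formulas.

Theorem 5.2 confines $\varrho(K)$ to the interval. Conversely, choose $w\perp u$, so that $D(r,R)\subset S(r,R)$. By Lemma 2.1 and its dual form, every closed convex cone between these two has the angles $r$ and $R$. Take Minkowski convex combinations of the two cross-sections. Along this path $\varrho$ varies continuously, so it takes every intermediate value. ∎

**Example 5.4.** For the orthant $\mathbb R^n_+$ one has $\sin r=\cos R=1/\sqrt n$. When $n=3$, the interval of Corollary 5.3 is $[\frac12-\frac{\sqrt6}9,\ \frac12-\frac{\sqrt3}9]$. Table 1 compares the estimates.

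| $n$ | Enclosure (1) | Upper bound (2) | Corollary 5.3 | $\varrho(\mathbb R^n_+)$ |
|---|---|---|---|---|
| 3 | [0.1835, 0.4226] | 0.3918 | [0.2278, 0.3075] | 0.2500 |
| 4 | [0.0577, 0.3910] | 0.3333 | [0.0782, 0.2414] | 0.1250 |

Table 1 – Estimates for the orthant, to four decimals.

## 6 By way of summary

Table 2 lists the problems solved for the volumetric modulus of a proper cone.

| Data | Smallest value | Largest value |
|---|---|---|
| $r$ and $R$ | $\varrho(D(r,R))$ | $\varrho(S(r,R))$ |
| $K_{\rm inn}$ and $K_{\rm out}$ | $\min_w\varrho(D_w(K))$, if $e\le r$ | $\max_u\varrho(S_u(K))$, if $n\ge4$ or $e\le\pi/2-R$ |

Table 2 – Extremal values of $\varrho$.

Two cases in the second row are not settled here. If $n=3$ and $e>\pi/2-R$, the upper bound is valid, but we have not shown that it is attained. If $e>r$, that is, if the axis of $K_{\rm out}$ lies outside $K_{\rm inn}$, the lower bound of Theorem 5.2 still applies. In that case we do not know whether the minimum for given $K_{\rm inn}$ and $K_{\rm out}$ is reached by a double-cap cone.
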